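# Sharp Asymptotic Minimax Constants for Sparse Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2012) proved that Kernel Logistic Regression (KLR) can be learned from $T$ examples with excess risk $R/\sqrt T$ over the ball of radius $R$, for any distribution and any kernel bounded by one. We determine how far this bound can be improved. Suppose that the kernel has arbitrarily large nearly orthonormal sets of points, as the Gaussian kernel does, and that $T^{-1/2}\ll R\ll T^{1/2}$. Then the minimax expected excess risk is asymptotic to $c_*R/\sqrt T$, where $c_*=\varphi^{-5/2}/2\approx0.150$ and $\varphi$ is the golden ratio. If also $R\to\infty$, and the best risk in the ball is at most a fixed $L\in(0,\ln2)$, the constant becomes $c_*\sqrt{L/\ln 2}$. The lower bounds apply to all learners. The upper bounds are attained by a batch algorithm whose kernel classifier has $o(T)$ support vectors in expectation and is allowed to leave the ball. For the second constant, its scores are passed through a fixed increasing function.

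## Introduction

KLR is used when a classifier must report probabilities along with its decisions, and these probabilities are judged by the logistic loss. Zhang et al. (2012) analyzed dense and sparse online algorithms for KLR without assumptions on the data distribution. Their Theorem 1 bounds the excess risk over a ball of radius $R$ by $R/\sqrt T$. When the best risk in the ball is at most $L$, their Theorems 2 and 3 give $(1+o(1))R\sqrt{L/T}$ after the step size is tuned. Those two theorems give a dense and a sparse algorithm the same guarantee.

The order of these bounds cannot be improved in general, but two questions remain. The first is the true leading constant, whose square determines how many examples are needed. The second is whether a sparse classifier can match the *best possible* learner. Equality of two upper bounds does not settle this.

In this paper, we answer both questions asymptotically, under the conditions of Theorem 1 below. If the learner is unrestricted, the first bound can be divided by $2\varphi^{5/2}\approx6.66$ and the second by $2\varphi^{5/2}\sqrt{\ln2}\approx5.55$. Neither can be divided by more. In terms of sample size, the factors are about $44$ and $31$. A vanishing fraction of the examples suffices as support vectors.

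The main difficulty is the upper bound. The logistic model may be wrong, and for large $R$ the curvature of the loss may be exponentially small. Moreover, the few points at which a quadratic approximation fails can contribute as much as the whole excess risk. Our algorithm shrinks the regularized KLR solution using the square root of an estimated Hessian. A convex penalty pays for the points at which the quadratic approximation fails.

## Related Work

We discuss risk bounds for KLR, then sparse classifiers, and then exact constants.

### Kernel Logistic Regression

Srebro, Sridharan, and Tewari (2010) established rates of order $R\sqrt{L/T}+R^2/T$ for smooth losses. Hazan, Koren, and Levy (2014) proved lower bounds for logistic regression with predictors confined to the ball. Foster et al. (2018) and Mourtada and Gaïffas (2022) showed that other predictors can do much better in finite dimension. These results do not identify the dimension-free minimax constant.

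The smallest constant that we know how to obtain from earlier work is $1/2$. The Gaussian process bound of Kakade, Seeger, and Foster (2005), with a tuned prior, gives regret $R\sqrt T/2$, and online-to-batch conversion gives excess risk $R/(2\sqrt T)$. Converting a worst-case regret bound cannot give less. On $T$ orthonormal points with random labels, every predictor has expected regret at least $T\ln2-T\ln(1+e^{-R/\sqrt T})$, which is $(1/2-o(1))R\sqrt T$ for $R\ll\sqrt T$.

### Sparse Kernel Classifiers

Zhang et al. (2012) select support vectors with Bernoulli variables. Zhang et al. (2013) and Li and Liao (2024) developed this approach further. Cotter, Shalev-Shwartz, and Srebro (2013) train a dense support vector machine and then sparsify it. The Nyström method projects onto the span of a subsample (Williams and Seeger 2001; Della Vecchia et al. 2020). Our last step combines such a projection with Bernoulli sampling. Its analysis uses a telescoping argument familiar from randomly pivoted Cholesky factorization (Chen et al. 2022).

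### Exact Constants

Pinsker (1980) found exact minimax constants for Gaussian estimation over ellipsoids, and Lu et al. (2024) did so for inner product kernel regression. These results concern squared error, with the true function inside the class. We follow Pinsker's plan of matching a shrinkage rule with a product prior, but the class here is only a benchmark.

Our analysis also uses leave-one-out stability (Bousquet and Elisseeff 2002; Mourtada and Gaïffas 2022) and self-concordance of the logistic loss (Bach 2010). Lemma 3 is a dimension-free, one-sided form of the calculation behind the information criterion of Takeuchi (1976).

## Minimax Learning for KLR

Let $\kappa$ be a measurable kernel with $\kappa(\mathbf x,\mathbf x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H_\kappa$. Write $|\cdot|$ for its norm and $\Omega=\{f\in\mathcal H_\kappa:|f|\le R\}$. Labels lie in $\{-1,1\}$, and
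$$\ell(z)=\ln(1+e^{-z}),\qquad \bar\ell(f)=\mathrm E_{(\mathbf x,y)}[\ell(yf(\mathbf x))].$$
Put $g(z)=-\ell'(z)=1/(1+e^z)$. Then $\ell''=g(1-g)\le1/4$ and $|\ell'''|\le\ell''$.

A learner maps $T$ iid examples, possibly at random, to any measurable real function $\widehat f$. Define
$$\mathcal E_T(R,L)=\inf_{\text{learners}}\ \sup\Big\{\mathrm E[\bar\ell(\widehat f)]-\min_{f\in\Omega}\bar\ell(f)\Big\},$$
where the supremum is over distributions with $\min_\Omega\bar\ell\le L$. The choice $L=\ln2$ includes all distributions.

We call $\kappa$ *rich* if, for every $d$ and $\epsilon>0$, some $d$ points have Gram matrix at least $(1-\epsilon)I$. The Gaussian kernel on Euclidean space is rich, since points can be placed far apart. Let
$$\varphi=\frac{1+\sqrt5}2,\qquad c_*=\frac{\varphi^{-5/2}}2 .$$

**Theorem 1.** *Let $\kappa$ be rich, and let $T\to\infty$ with $R=R_T$ and $R/\sqrt T\to0$. Assume one of the following:*

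*(i) $L=\ln2$ and $R\sqrt T\to\infty$;*

*(ii) $L\in(0,\ln2)$ is fixed and $R\to\infty$.*

*Then*
$$\mathcal E_T(R,L)=(1+o(1))\,c_*R\sqrt{\frac{L}{T\ln2}} .$$
*The upper bound does not require richness. In case (i) it is attained by a kernel classifier with $o(T)$ support vectors in expectation, not necessarily in $\Omega$. In case (ii) it is attained by such a classifier composed with an odd increasing function that does not depend on the data.*

Both halves of the proof use the binary entropy $\operatorname{Ent}$, in nats. The series $\ln2-\operatorname{Ent}(\frac12+\theta)=\sum_{k\ge1}\frac{(2\theta)^{2k}}{2k(2k-1)}$ has positive coefficients that sum to $\ln 2$. Hence
$$\operatorname{Ent}(\tfrac12+\theta)\ge\ln2-2\theta^2-4\theta^4,\qquad \operatorname{Ent}(p)\ge(4\ln2)\,p(1-p).\tag{1}$$

### A Lower Bound for All Learners

**Theorem 2.** *Under the conditions of Theorem 1, $\mathcal E_T(R,L)\ge(1-o(1))\,c_*R\sqrt{L/(T\ln2)}$.*

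*Proof.* In case (i), set $R_0=0$ and $\beta=1$. In case (ii), set $R_0=\sqrt R$ and $\beta=(L-\operatorname{Ent}(g(R_0)))/\ln2$. For large $T$, define
$$R_1=\sqrt{(1-1/T)R^2-R_0^2},\qquad \epsilon=\frac{R_1}{\sqrt{\beta T}},\qquad d=\Big\lceil\tfrac12\varphi^{3/2}R_1\sqrt{\beta T}\Big\rceil,\qquad k=\frac{\beta T}{d}.$$
Then $\beta\to L/\ln2$, $R_1\sim R$, $\epsilon\to0$ and $d\to\infty$.

Choose $\mathbf x_0,\dots,\mathbf x_d$ with Gram matrix at least $(1-1/T)I$. Every vector of squared length at most $R_0^2+R_1^2$ is then the vector of values of some $f\in\Omega$ at these points.

Give $\mathbf x_0$ mass $1-\beta$ and log-odds $R_0$. For $j\ge1$, give $\mathbf x_j$ mass $\beta/d$ and set $\Pr(y=1\mid\mathbf x_j)=\frac12+\theta_j$. The function with values $(R_0,0,\dots,0)$ shows that $\min_\Omega\bar\ell\le L$ for every $\theta$. Draw the numbers $\frac12+\theta_j$ independently from $\operatorname{Beta}(\varphi k/2,\varphi k/2)$. Their central moments satisfy
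$$\nu^2:=\mathrm E\theta_j^2=\frac1{4(\varphi k+1)},\qquad \mathrm E\theta_j^4\le3\nu^4 .$$

*The learner.* Let $k_j$ be the number of observations of $\mathbf x_j$, and let $\widehat\theta_j$ be the posterior mean of $\theta_j$. The beta-binomial formulas give $\mathrm E[\widehat\theta_j^2\mid k_j]=\nu^2k_j/(k_j+\varphi k)$. Since $\mathrm Ek_j=k$ and $1+\varphi=\varphi^2$, Jensen's inequality gives $\mathrm E\widehat\theta_j^2\le\nu^2\varphi^{-2}$ and $\mathrm E\widehat\theta_j^4\le3\nu^4$. By (1), the expected loss of any learner at $\mathbf x_j$ is at least
$$\mathrm E\operatorname{Ent}(\tfrac12+\widehat\theta_j)\ge\ln2-2\nu^2\varphi^{-2}-12\nu^4 .$$

*The comparator.* Take $f(\mathbf x_0)=R_0$, which is the optimal prediction at $\mathbf x_0$, and $f(\mathbf x_j)=R_1\theta_j/\|\theta\|_2$. The expected loss of a score $a$ at $\mathbf x_j$ is
$$\ln2-\theta_ja+\ln\cosh(a/2)\le\ln2-\theta_ja+a^2/8 .$$
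The average loss of $f$ over $j\ge1$ is therefore at most $\ln2-R_1\|\theta\|_2/d+R_1^2/(8d)$. By Hölder's inequality,
$$\mathrm E\|\theta\|_2\ge\frac{(\mathrm E\|\theta\|_2^2)^{3/2}}{(\mathrm E\|\theta\|_2^4)^{1/2}}\ge\frac{\nu d}{\sqrt{d+2}} .$$

Averaging the excess risk over the prior gives
$$\mathcal E_T(R,L)\ge\beta\Big[\frac{R_1\nu}{\sqrt{d+2}}-\frac{R_1^2}{8d}-\frac{2\nu^2}{\varphi^2}-12\nu^4\Big].$$
We have $\nu^2\sim\varphi^{1/2}\epsilon/8$ and $R_1^2/d\sim2\varphi^{-3/2}\epsilon$. The bracket thus equals
$$\Big(\tfrac12\varphi^{-1/2}-\tfrac14\varphi^{-3/2}-\tfrac14\varphi^{-3/2}+o(1)\Big)\epsilon=(c_*+o(1))\epsilon .$$
Finally, $\beta\epsilon\sim R\sqrt{L/(T\ln2)}$. □

### A Sparse Learner That Attains the Bound

For a parameter $\eta>0$, represent an example by $v=\sqrt\eta\,y\kappa(\mathbf x,\cdot)$ and a classifier by $w=f/\sqrt\eta$. Then $yf(\mathbf x)=\langle w,v\rangle$ and $|v|^2\le\eta$.

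The minimizer $w$ of the regularized objective has training loss smaller than its objective value by $|w|^2/2$. The usual analysis discards this slack. Algorithm 1 spends it on further shrinkage, which makes the classifier less sensitive to each label.

---

**Algorithm 1** Shrunk and sparsified KLR

**Input:** $T$ examples and $\eta>0$.

**Initialization:** $\delta=\eta^{1/8}$, $\tau=\delta^2$, $m=\lceil\delta T\rceil$, $n=T-m+1$, and $\rho(t)=\frac12\max(|t|-\tau,0)^2$. Split the examples into a pilot sample $v_1^\circ,\dots,v_m^\circ$ and a main sample $v_1,\dots,v_{n-1}$.

1. Let $w^\circ$ minimize $\Phi^\circ(w)=\frac nm\sum_j\ell(\langle w,v_j^\circ\rangle)+\frac12|w|^2$.
2. Set $M=\frac nm\sum_j\big(\ell''(\langle w^\circ,v_j^\circ\rangle)+\delta\big)\,v_j^\circ\otimes v_j^\circ$, $\;S=(I+M)^{1/2}$ and $B=S^2+S$.
3. Let $w'$ minimize $\sum_{i<n}\ell(\langle w,v_i\rangle)+\frac12|w|^2$.
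4. Let $u'$ minimize $\frac12\langle u,Bu\rangle-\langle Sw',u\rangle+\sum_{i<n}\rho(\langle u,v_i\rangle)$.
5. For $i<n$, set $\alpha_i=\frac12[g(\langle w',v_i\rangle)+\rho'(\langle u',v_i\rangle)]$ and $p_i=\min(1,\delta\alpha_i^2)$. Draw independent Bernoulli variables $Z_i$ with means $p_i$.

**Output:** with $P$ the orthogonal projection onto the span of the pilot sample,
$$\widehat f=\sqrt\eta\,\Big[P(w'-u')+\sum_{i:Z_i=1}\frac{\alpha_i}{p_i}(I-P)v_i\Big].$$

---

All three minimizations are strongly convex and can be carried out in the span of the training data. The support vectors of $\widehat f$ are the pilot examples and the examples with $Z_i=1$. Define the odd increasing function
$$\psi(a)=a-\tfrac12\varphi^{-5}\eta\tanh(a/2).$$

**Theorem 3.** *There are absolute constants $C,\eta_0>0$ such that the following holds for $1/T\le\eta\le\eta_0$, for every kernel bounded by one and every distribution. The output of Algorithm 1 has at most $3\eta^{1/8}T$ support vectors in expectation. For every $f\in\mathcal H_\kappa$,*
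$$\mathrm E[\bar\ell(\widehat f)]\le\bar\ell(f)+\frac{\varphi^{-5}\eta}{8}+(1+C\eta^{1/8})\frac{|f|^2}{2\eta T}+\frac{C\eta}{\ln(1/\eta)},\tag{2}$$
$$\mathrm E[\bar\ell(\psi\circ\widehat f)]\le\Big(1+\frac{\varphi^{-5}\eta}{8\ln2}\Big)\bar\ell(f)+(1+C\eta^{1/8})\frac{|f|^2}{2\eta T}+\frac{C\eta}{\ln(1/\eta)}.\tag{3}$$

*Proof of Theorem 1.* Take $\eta=c_*^{-1}R\sqrt{(\ln2)/(LT)}$. Then $\eta\to0$ and $\eta T\to\infty$. With $f$ the best function in $\Omega$, apply (2) in case (i) and (3) in case (ii). Each of the two leading excess terms is at most $\frac12c_*R\sqrt{L/(T\ln2)}$, and the remainders are of smaller order. Theorem 2 gives the matching lower bound. □

### Analysis of the Sparse Learner

It remains to prove Theorem 3. Below, $C$ denotes absolute constants, and $\eta_0$ is taken sufficiently small. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Note that $n/m\le1/\delta$ and $(1-\delta)T\le n\le T$.

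Let $v_n$ be an independent test example. Define
$$\Phi(w)=\sum_{i=1}^n\ell(\langle w,v_i\rangle)+\tfrac12|w|^2,\qquad\bar\Phi=\mathrm E\Phi=\mathrm E\Phi^\circ .$$
Let $\widehat w$ and $u$ be the results of steps 3 and 4 on all of $v_1,\dots,v_n$. Let $\widehat w^{-i}$ and $u^{-i}$ be the results when $v_i$ is omitted from both steps. Thus $(w',u')=(\widehat w^{-n},u^{-n})$. Write
$$z_i=\langle\widehat w,v_i\rangle,\quad g_i=g(z_i),\quad h_i=\ell''(z_i),\quad t_i=\langle u,v_i\rangle,\quad r=\sum_i\rho'(t_i)v_i .$$
The optimality conditions are
$$\widehat w=\sum_ig_iv_i,\qquad Bu+r=S\widehat w.\tag{4}$$

Let $w^*$ minimize $\bar\Phi$. A star or a circle on $g$ or $h$ means evaluation at $w^*$ or $w^\circ$ in place of $\widehat w$. We will use the operators
$$H=\sum_ih_i\,v_i\otimes v_i,\quad Q=(I+H)^{-1},\quad A=(I+S)^{-1},\quad N=I+n\,\mathrm E[(h^*+\delta)\,v\otimes v].$$
Errors are measured in terms of $V=|w^*|^2+\eta n$.

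Since $\ell$ is convex and $\frac14$-smooth, and $\Phi$ is $1$-strongly convex,
$$\tfrac12|\widehat w-w^*|^2+2\sum_i(g_i-g_i^*)^2\le\Phi(w^*)-\Phi(\widehat w)\le\tfrac12|\nabla\Phi(w^*)|^2 .$$
The gradient is a sum of independent centered vectors, so $\mathrm E|\nabla\Phi(w^*)|^2\le\eta n$. The same argument applies to $\Phi^\circ$, with the bound $\eta n^2/m$. Hence
$$\mathrm E|\widehat w|^2\le2V,\qquad\mathrm E\sum_i(g_i-g_i^*)^2\le\eta n,\qquad\mathrm E\,\frac nm\sum_{j\ \text{in pilot}}(g_j^\circ-g_j^*)^2\le\frac{\eta n}\delta.\tag{5}$$
The last two bounds also hold for $h$, because $g\mapsto g(1-g)$ is $1$-Lipschitz on $[0,1]$.

The first lemma shows that the slack pays for the shrinkage.

**Lemma 1.** *We have $\mathrm E\sum_i\ell(z_i-t_i)\le\mathrm E\Phi(\widehat w)+C\delta V$ and $\mathrm E\sum_it_i^2\le CV/\delta$.*

*Proof.* By (4), $\widehat w-u=Su+S^{-1}r$. Taking squared norms and dropping $|S^{-1}r|^2$ gives
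$$\langle\widehat w,u\rangle+\tfrac12\langle u,Mu\rangle+\langle u,r\rangle\le\tfrac12|\widehat w|^2.\tag{6}$$
Pairing the second equation of (4) with $u$ gives $|Su|^2+\langle u,r\rangle\le|\widehat w||Su|$, and so
$$|Su|^2+2\langle u,r\rangle\le|\widehat w|^2.\tag{7}$$
Here $\langle u,r\rangle=\sum_it_i\rho'(t_i)\ge0$.

Let $q(t)=\min(t^2,4\tau^2)$, and put $F_a(v)=(h^*(v)+\delta/2)\,q(\langle a,v\rangle)$ for $a\in\mathcal H_\kappa$. We claim that
$$\mathrm E\sum_iF_u(v_i)\le\mathrm E\langle u,Mu\rangle+C\delta V.\tag{8}$$

We use the following contraction inequality (Meir and Zhang 2003). For independent uniform signs $\varepsilon_i$, real functions $b,b_i$ on an index set, and $\lambda$-Lipschitz functions $\phi_i$,
$$\mathrm E\sup_a\Big[b(a)+\sum_i\varepsilon_i\phi_i(b_i(a))\Big]\le\mathrm E\sup_a\Big[b(a)+\lambda\sum_i\varepsilon_ib_i(a)\Big].$$
The function $q$ is $4\tau$-Lipschitz, and $h^*+\delta/2\le1$. Symmetrization and contraction give
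$$\mathrm E\sup_a\Big[\sum_iF_a(v_i)-n\mathrm EF_a-\delta|a|^2\Big]\le\mathrm E\sup_a\Big[8\tau\Big\langle a,\sum_i\varepsilon_iv_i\Big\rangle-\delta|a|^2\Big]\le\frac{16\tau^2\eta n}\delta .$$
In the same way,
$$\mathrm E\sup_a\Big[n\mathrm EF_a-\frac nm\sum_jF_a(v_j^\circ)-\delta|a|^2\Big]\le\frac{16\tau^2\eta n}{\delta^2}.$$
The inequality $|x|\le\delta/4+x^2/\delta$ shows that
$$\frac nm\sum_jF_u(v_j^\circ)\le\langle u,Mu\rangle+\frac{4\tau^2}\delta\cdot\frac nm\sum_j(h_j^\circ-h_j^*)^2 .$$
Add these three bounds at $a=u$. Since $\tau=\delta^2$ and $|u|\le|\widehat w|$ by (7), the claim (8) follows from (5).

Now put $e_i=\ell(z_i-t_i)-\ell(z_i)-g_it_i$. If $|t_i|\ge2\tau$, then $e_i\le t_i^2/8\le t_i\rho'(t_i)$. Otherwise, Taylor's theorem gives $e_i\le\frac12(h_i+\tau/6)t_i^2$. In both cases,
$$e_i\le t_i\rho'(t_i)+\tfrac12F_u(v_i)+\frac{2\tau^2}\delta(h_i-h_i^*)^2 .$$
Sum over $i$ and use $\sum_ig_it_i=\langle\widehat w,u\rangle$. The first assertion follows from (5), (6) and (8). The second follows from (5), (7) and (8), because $t_i^2\le2t_i\rho'(t_i)+(2/\delta)F_u(v_i)$. □

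The next lemma passes from training loss to test loss. Let $s_i$ be the decrease in the $i$-th margin when $v_i$ is omitted, so that
$$\langle\widehat w^{-i}-u^{-i},v_i\rangle=z_i-t_i-s_i .$$

**Lemma 2.** *We have $|s_i|\le\eta(2+|t_i|)$, and*
$$\mathrm E\sum_i\ell(z_i-t_i-s_i)\le\mathrm E\Phi(\widehat w)+\mathrm E\sum_ig_i^2\langle(I-A)Qv_i,v_i\rangle+C\delta V .$$

*Proof.* Put $\Delta_i=\widehat w-\widehat w^{-i}$ and $d_i=u-u^{-i}$. Then $s_i=\langle\Delta_i-d_i,v_i\rangle$.

Subtracting the optimality conditions of step 3 gives $(I+H_i)\Delta_i=g_iv_i$, where $H_i=\sum_{j\ne i}h_{ij}\,v_j\otimes v_j$. Here $h_{ij}$ is the average of $\ell''$ between $\langle\widehat w^{-i},v_j\rangle$ and $z_j$. Thus $|\Delta_i|\le\sqrt\eta$, and these two endpoints differ by at most $\eta$. Since $|\ell'''|\le\ell''$, we have $e^{-\eta}h_j\le h_{ij}\le e^\eta h_j$. Together with $h_iv_i\otimes v_i\preceq\eta I/4$, this gives
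$$e^{-2\eta}(I+H)\preceq I+H_i\preceq e^\eta(I+H).$$
Consequently,
$$|\Delta_i-g_iQv_i|\le C\eta^{3/2}.\tag{9}$$

The function $\rho'$ is nondecreasing and $1$-Lipschitz. Subtracting the optimality conditions of step 4 therefore gives
$$(B+\Theta_i)d_i=S\Delta_i-\rho'(t_i)v_i,\qquad\Theta_i=\sum_{j\ne i}\omega_{ij}\,v_j\otimes v_j,\quad\omega_{ij}\in[0,1].$$
Pairing with $d_i$ yields $|d_i|\le|Sd_i|\le\sqrt\eta\,(1+|\rho'(t_i)|)$. This proves the bound on $s_i$.

Let $J=\{j:|t_j|>\tau/2\}$. By Lemma 1, $\mathrm E|J|\le CV/\delta^5$.

*Indices in $J$.* The loss is $1$-Lipschitz, and $|\langle(I-A)Qv_i,v_i\rangle|\le\eta$. Hence
$$\ell(z_i-t_i-s_i)\le\ell(z_i-t_i)+g_i^2\langle(I-A)Qv_i,v_i\rangle+C\eta t_i^2/\tau^2 .$$
The last terms have expected sum at most $C\eta V/\delta^5\le C\delta V$.

*Indices outside $J$.* Here $\rho'(t_i)=0$, so $|\langle d_i,v_j\rangle|\le\eta\le\tau/2$ for every $j$. We may therefore take $\omega_{ij}=0$ for $j\notin J$. Put
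$$K_J=\sum_{j\in J}v_j\otimes v_j,\qquad X=B^{-1}-(B+K_J)^{-1},\qquad X_i=B^{-1}-(B+\Theta_i)^{-1}.$$
Then $0\preceq X_i\preceq X\preceq S^{-2}$. Since $B^{-1}S=A$, we also have $A\Delta_i-d_i=X_iS\Delta_i$. The Cauchy–Schwarz inequality gives
$$|\langle A\Delta_i-d_i,v_i\rangle|\le\sqrt{\eta\langle v_i,Xv_i\rangle}.$$
Using (9), smoothness of $\ell$, and the bounds $|s_i|\le3\eta$ and $|t_i|\le\tau/2$, we obtain
$$\ell(z_i-t_i-s_i)\le\ell(z_i-t_i)+g_i^2\langle(I-A)Qv_i,v_i\rangle+\sqrt{\eta\langle v_i,Xv_i\rangle}+C\eta\tau .$$

It remains to sum the square roots. Let $K=\sum_iv_i\otimes v_i$ and $K^\circ=\frac nm\sum_jv_j^\circ\otimes v_j^\circ$. They have the same mean, and $\mathrm E\|K-K^\circ\|_F^2\le2\eta^2n/\delta$. From $X\preceq B^{-1}K_JB^{-1}$ and $\delta K^\circ\preceq B$, we get
$$\operatorname{tr}(K^\circ X)\le\eta|J|/\delta,\qquad\|X\|_F^2\le\operatorname{tr}X\le\eta|J| .$$
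It follows that
$$\mathrm E\operatorname{tr}(KX)\le\mathrm E\big[\operatorname{tr}(K^\circ X)+\|X\|_F^2+\|K-K^\circ\|_F^2\big]\le C\eta V/\delta^6 .$$
Since $\eta n\le V$ and $\sqrt\eta=\delta^4$,
$$\mathrm E\sum_i\sqrt{\eta\langle v_i,Xv_i\rangle}\le\sqrt{\eta n\,\mathrm E\operatorname{tr}(KX)}\le C\delta V .$$
Summing over both kinds of indices and applying Lemma 1 completes the proof. □

Part of the increase in Lemma 2 is recovered, because the minimum of the empirical objective is on average smaller than the minimum of its expectation.

**Lemma 3.** *We have $\mathrm E\Phi(\widehat w)\le\bar\Phi(w^*)-\frac12\mathrm E\sum_ig_i^2\langle v_i,N^{-1}v_i\rangle+C\delta V$.*

*Proof.* The vectors $\xi_i=g_i^*v_i-w^*/n$ are independent and centered, with $|\xi_i|\le2\sqrt\eta$. Put $\xi=\sum_i\xi_i=-\nabla\Phi(w^*)$, $\Gamma=\mathrm E[\xi\otimes\xi]$ and $\gamma=N^{-1}\xi$. Since $\Phi(\widehat w)\le\Phi(w^*+\gamma)$, Taylor's theorem gives
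$$\Phi(\widehat w)\le\Phi(w^*)-\langle\xi,\gamma\rangle+\tfrac12|\gamma|^2+\tfrac12\sum_ih_i^*\langle\gamma,v_i\rangle^2+\tfrac1{24}\sum_i|\langle\gamma,v_i\rangle|^3 .$$

Condition on $v_i$. Then $\langle\gamma,v_i\rangle$ is a constant of absolute value at most $2\eta$, plus a sum of independent centered terms bounded by $2\eta$. Since $\Gamma\preceq N/\delta$, the variance of this sum is at most
$$\langle N^{-1}v_i,\Gamma N^{-1}v_i\rangle\le\eta/\delta .$$
Its fourth moment is thus at most $3(\eta/\delta)^2+4\eta^3/\delta$. Hence $\mathrm E|\langle\gamma,v_i\rangle|^3\le C(\eta/\delta)^{3/2}\le C\delta\eta$.

The same decomposition, with $I+n\mathrm E[h^*v\otimes v]\preceq N$, gives
$$\mathrm E\Big[|\gamma|^2+\sum_ih_i^*\langle\gamma,v_i\rangle^2\Big]\le\operatorname{tr}(N^{-1}\Gamma)+\eta^2n .$$
Also $\mathrm E\langle\xi,\gamma\rangle=\operatorname{tr}(N^{-1}\Gamma)$. Therefore
$$\mathrm E\Phi(\widehat w)\le\bar\Phi(w^*)-\tfrac12\operatorname{tr}(N^{-1}\Gamma)+C\delta\eta n .$$
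Finally,
$$\operatorname{tr}(N^{-1}\Gamma)\ge\mathrm E\sum_i(g_i^*)^2\langle v_i,N^{-1}v_i\rangle-|w^*|^2/n ,$$
and $1/n\le2\eta$. By (5), replacing $g_i^*$ with $g_i$ changes the expectation by at most $2\eta^{3/2}n$. □

Lemmas 2 and 3 involve the operators $Q$, $S$ and $N$. We need to compare them only along the data, which avoids any assumption on dimension or curvature.

**Lemma 4.** *For $W=S^2$ and for $W=N$,*
$$\sqrt\eta\;\mathrm E\sum_ig_i^2\,|(Q-W^{-1})v_i|\le\frac{C\eta n}{\ln(1/\eta)} .$$

*Proof.* Put $D=W-I-H$ and $Y=Q-W^{-1}=W^{-1}DQ=QDW^{-1}$. Since $QHQ\preceq Q$ and $W^{-2}\preceq W^{-1}$,
$$\sum_ih_i|Yv_i|^2=\operatorname{tr}(YHY)\le\operatorname{tr}(W^{-1}DQD)=\operatorname{tr}(YD).$$
We have $\|Y\|\le1$. Both $H$ and $W-I$ have trace at most $\eta n$, so
$$\|Y\|_F\le\|I-Q\|_F+\|I-W^{-1}\|_F\le2\sqrt{\eta n}.$$

Let $D_1$ be obtained from $D$ by replacing every weight in $H$ and $W-I$ by $h^*$. Then $D_1$ is centered, and independence gives $\mathrm E\|D_1\|_F^2\le2\eta^2n/\delta$. By (5),
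$$\mathrm E\|D-D_1\|_1\le\eta n\big(\delta+2\sqrt{\eta/\delta}\big).$$
Using $\operatorname{tr}(YD)\le\|Y\|_F\|D_1\|_F+\|D-D_1\|_1$, we conclude that
$$\mathrm E\sum_ih_i|Yv_i|^2\le C\delta\eta n .$$

If $z_i\ge-\frac12\ln(1/\delta)$, then $g_i^2=e^{-z_i}h_i\le\delta^{-1/2}h_i$. By the Cauchy–Schwarz inequality, these indices contribute at most $C\delta^{1/4}\eta n$ to the left side of the lemma. Every other index has $\ell(z_i)>\frac12\ln(1/\delta)$. Since $\sum_i\ell(z_i)\le\Phi(0)=n\ln2$, there are at most $Cn/\ln(1/\eta)$ such indices, and each contributes at most $\eta$. □

The last lemma shows that sparsification changes the test margin very little.

**Lemma 5.** *The expected number of support vectors of $\widehat f$ is at most $3\delta T$. Its margin on the test example is $z_n-t_n-s_n+\zeta$, where $\zeta$ has mean zero given all the examples, and $\mathrm E\zeta^2\le\eta^2/\delta^2$.*

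*Proof.* We have $\rho'(t)^2\le t\rho'(t)$. Inequality (7), applied to the main sample, gives
$$\sum_{i<n}\rho'(\langle u',v_i\rangle)^2\le\tfrac12|w'|^2\le n\ln2 .$$
Hence $\sum_i\alpha_i^2\le n$, and the expected number of support vectors is at most $m+\delta n\le3\delta T$.

The operator $S$ commutes with $P$ and is the identity on the range of $I-P$. The optimality conditions therefore give $(I-P)(w'-u')=\sum_{i<n}\alpha_i(I-P)v_i$. It follows that
$$\zeta=\sum_{i:p_i>0}(Z_i/p_i-1)\,\alpha_i\langle(I-P)v_i,v_n\rangle ,$$
which is conditionally centered. Since $\alpha_i^2(1/p_i-1)\le1/\delta$,
$$\mathrm E\zeta^2\le\frac n\delta\,\mathrm E\langle(I-P)v_1,v_n\rangle^2 .$$

Let $P_k$ project onto the span of the first $k$ pilot examples, and put
$$a_k=\mathrm E\langle(I-P_k)v_1,v_n\rangle^2=\mathrm E\big\|(I-P_k)\,\mathrm E[v\otimes v]\,(I-P_k)\big\|_F^2 .$$
The second expression shows that $a_k$ is nonincreasing. One step of Gram–Schmidt orthogonalization gives
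$$|P_{k+1}v_n|^2-|P_kv_n|^2\ge\langle(I-P_k)v_{k+1}^\circ,v_n\rangle^2/\eta .$$
Taking expectations and summing yields $\sum_{k<m}a_k\le\eta^2$. Thus $a_m\le\eta^2/m$, which proves the bound on $\mathrm E\zeta^2$. □

*Proof of Theorem 3.* Given the pilot sample, $v_1,\dots,v_n$ are exchangeable. Lemma 5 and smoothness of $\ell$ give
$$n\,\mathrm E[\bar\ell(\widehat f)]\le\mathrm E\sum_i\ell(z_i-t_i-s_i)+\frac{\eta^2n}{8\delta^2}.$$
Apply Lemmas 2 and 3. The operator that results can be written as
$$(I-A)Q-\tfrac12N^{-1}=(\tfrac12I-A)S^{-2}+(\tfrac12I-A)(Q-S^{-2})+\tfrac12(Q-N^{-1}).$$
Lemma 4 controls the last two terms. The first term is the function
$$s\mapsto\frac{s-1}{2s^2(s+1)}$$
applied to $S\succeq I$. For $s>1$, its logarithmic derivative is $2/(s^2-1)-2/s$, which changes sign where $s^2=s+1$. The function is therefore largest at $s=\varphi$, where it equals $\varphi^{-5}/2$. We obtain
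$$n\,\mathrm E[\bar\ell(\widehat f)]\le\bar\Phi(w^*)+\frac{\varphi^{-5}\eta}2\,\mathrm E\sum_ig_i^2+C\delta V+\frac{C\eta n}{\ln(1/\eta)}.\tag{10}$$

*The sum needed for (2).* For all $z$, we have $g(z)^2+zg(z)/2\le1/4$. Indeed, as a function of $g\in(0,1)$, the expression $1/(4g)-g-z/2$ vanishes at $g=1/2$ and has derivative
$$\frac{(2g-1)(2g^2-g+1)}{4g^2(1-g)} .$$
Since $\sum_ig_iz_i=|\widehat w|^2\ge0$, it follows that $\sum_ig_i^2\le n/4$.

*The sum needed for (3).* Put $\chi(z)=g(z)(1-2g(z))$, which is $1$-Lipschitz. Since $\tanh(z/2)=1-2g(z)$,
$$\ell(\psi(z))\le\ell(z)+\tfrac12\varphi^{-5}\eta\,\chi(z)+\eta^2 .$$
By Lemmas 1, 2 and 5, the expected distance between the test margin and $z_n$ is at most $C\sqrt{V/(\delta n)}$. Multiplied by $\eta n$, this is at most $C\delta V$. By exchangeability, (10) therefore holds for $\psi\circ\widehat f$ with $g_i^2$ replaced by $g_i^2+\chi(z_i)=h_i$. The identity $\operatorname{Ent}(g(z))=\ell(z)+zg(z)$, together with (1) and (5), gives
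$$\mathrm E\sum_ih_i\le\frac{\mathrm E[\sum_i\ell(z_i)+|\widehat w|^2]}{4\ln2}\le\frac{\bar\Phi(w^*)+V}{4\ln2}.$$

*Removing $V$.* Given $f$, put $w=f/\sqrt\eta$. Then
$$\bar\Phi(w^*)\le\bar\Phi(w)-\tfrac12|w-w^*|^2,\qquad V\le2|w|^2+2|w-w^*|^2+\eta n .$$
For sufficiently small $\eta_0$, the total coefficient of $|w-w^*|^2$ in either bound is negative, so this term can be dropped. Divide by $n$, and use $\bar\Phi(w)=n\bar\ell(f)+|f|^2/(2\eta)$ and $n\ge(1-\delta)T$. This gives (2) and (3). □

## Conclusions

For rich kernels and in the regimes of Theorem 1, we have determined the leading constant of the distribution-free minimax excess risk of KLR, including its dependence on the best risk in the ball. The constant is attained with $o(T)$ support vectors in expectation. This supports the message of Zhang et al. (2012), that sparsity need not cost accuracy, when accuracy is measured against the optimal learner.

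Algorithm 1 stores the whole sample during training and may output a function outside $\Omega$. We have not shown that the same constants can be attained in one pass or within $\Omega$. We have also not optimized the number of support vectors or the remainder terms, whose relative size in Theorem 3 decreases only logarithmically.
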